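# Which Linear Combinations Does an Associative Memory Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Komlós and Paturi suggested that Hopfield's model, storing $m$ random $n$-bit patterns, remembers the whole subspace spanned by them. We ask which linear combinations really have a stable state within $o(n)$ bits of their sign vector. For a given combination of $s$ patterns, with $s\to\infty$, $m=o(n)$ and $sm/n\to\kappa$, we prove that the following hold with probability tending to 1:

- With coefficients $\pm1$, the combination is remembered if and only if $\kappa\le\kappa_c=0.06949\ldots$. Above this value there is no stable state, however shallow, within a distance $cn$.
- If the coefficients are bounded reals with a limiting distribution of second moment $\sigma^2>0$, and $\kappa>0$, the threshold is $\kappa_c\gamma^2/\sigma^2$. Here $\gamma\mathbb Z$ is the coarsest lattice carrying the distribution, and $\gamma=0$ if there is none.

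In particular, most of the $2^m$ signed sums of all the patterns are remembered up to $m=(0.2636\ldots)\sqrt n$, and most are forgotten from there up to a small linear load. This corrects an assertion of Komlós and Paturi.

**Keywords—** Neural networks, Associative memory, Extraneous memories, Mixture states, Sharp threshold, Small ball probability.

## 1. INTRODUCTION

A memory built by Hebb's rule acquires stable states that nobody stored. The simplest are mixtures, such as the bitwise majority of three stored patterns. Komlós and Paturi (1988), having shown that the stored patterns correct worst case errors, proposed that a linear learning rule also retains the entire subspace generated by them. They asserted that most signed sums of the $m$ patterns lie close to stable states, even when $m$ is proportional to $n$.

We ask which part of the subspace is actually retained. For mixtures of many patterns, the answer is arithmetic. If the coefficients form an integer vector $k$ with odd sum, the linear form defining the mixture never vanishes. This leaves a gap of relative width $1/\|k\|$ around zero, which holds the state in place. Crosstalk among the patterns pushes it away with a force of size $\sqrt{m/n}$. We find the exact point at which the gap gives way, and show that beyond it no stable state of any kind remains nearby.

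Section 2 fixes the model, Section 3 reviews earlier work, and Section 4 states the results. The proofs occupy Sections 5 and 6.

## 2. THE MODEL

The fundamental memories $v^1,\dots,v^m$ are independent and uniform in $\{\pm1\}^n$. The weight matrix $W$ is $\sum_j v^j(v^j)^T$ with its diagonal set to zero. We put $\operatorname{sign}(0)=+1$.

A synchronous step replaces a state $y$ by $\operatorname{sign}(Wy)$, and an asynchronous step updates one component in this way. A state is *stable* if $y=\operatorname{sign}(Wy)$. Asynchronous steps never increase the energy $-\frac12y^TWy$, and they reach a stable state if every neuron keeps being visited.

For real coefficients $d_1,\dots,d_s$, $s\le m$, the corresponding *combination* is
$$x^d=\operatorname{sign}(d_1v^1+\dots+d_sv^s).$$
We regard $d$ as a vector in $\mathbb R^m$ by appending zeros. The Hamming distance from $x$ to the nearest stable state is denoted by $\Delta(x)$. Changing the signs of coefficients does not affect the distribution of $\Delta(x^d)$.

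### Notations

We write $\alpha=m/n$ and $u^i=(v^1_i,\dots,v^m_i)$. The vector $u$ is uniform in $\{\pm1\}^m$, and $P_n$ is the empirical distribution of the $u^i$. The variable $Z$ is standard normal, with density $\varphi$. The function sgn equals sign, except that $\operatorname{sgn}(0)=0$.

Norms are Euclidean, also in $O(\cdot)$ and $o(\cdot)$ terms. The vector $b_J$ agrees with $b$ on the index set $J$ and vanishes elsewhere. The letters $c,C$ denote positive constants.

Put $M(y)=n^{-1}\sum_i y_iu^i$. Then $(Wy)_i=n(M(y),u^i)-my_i$, and the energy is $-\frac{n^2}2(\|M(y)\|^2-\alpha)$. A stable state therefore satisfies
$$y_i\,(M(y),u^i)\ge\alpha\quad\text{for all } i.\tag{1}$$
The *direction* of $y$ is $M(y)/\|M(y)\|$. For $a,b\in\mathbb R^m$ let
$$G(b)=\frac1n\sum_i|(b,u^i)|,\qquad g(b)=E|(b,u)|,\qquad q(a,b)=P\big(\operatorname{sgn}(a,u)\ne\operatorname{sgn}(b,u)\big),$$
$$\mu(b)=E[u\operatorname{sgn}(b,u)],\qquad N(b)=\frac1n\sum_iu^i\operatorname{sgn}(b,u^i)-\mu(b).$$
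We call $\mu$ the mean field and $N$ the noise. By (1), a stable state with direction $b$ and $R=\|M(y)\|$ satisfies
$$Rb=\mu(b)+N(b).\tag{2}$$

## 3. PREVIOUS RESULTS

### 3.1. Mixtures of a Fixed Number of Patterns

Amit, Gutfreund, and Sompolinsky (1985) studied mixtures in Hopfield's (1982) model for fixed $m$. In 1987 they treated $m=\alpha n$ by the nonrigorous replica method, predicting for instance that mixtures of three patterns survive up to $\alpha\approx0.03$. Newman (1988) proved that mixtures persist at very small positive $\alpha$. Gayrard (2025) constructed a large family of mixtures of a fixed number of patterns, and proved that they are exactly stable when $m$ is at most a suitable constant times $n/\log n$.

These theorems give sufficient conditions, and keep $s$ fixed. Our constant $\kappa_c$ is what a formal passage to $s=\infty$ in the replica symmetric equations would give. We have not seen that limit evaluated, and we know of no earlier proof of a sharp threshold for the existence of stable states near mixtures.

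### 3.2. Mixtures of All the Patterns

Theorem 10 and Corollary 4 of Komlós and Paturi (1988) together assert the following. For every $\varepsilon>0$, if $m\le\alpha^*(\varepsilon)n$, then more than half of the $2^m$ combinations with coefficients $\pm1$ have a stable state within $\varepsilon n$. We will see that this fails for small $\varepsilon$ once $m$ exceeds $0.2637\sqrt n$. Their theorems on the fundamental memories are not affected.

### 3.3. Methods

Working in the space of the vectors $M(y)$ is standard; see Bovier and Gayrard (1998). Energy barriers were used by Newman and by Komlós and Paturi. Bounding the expected number of stable states goes back to Gardner (1986); see also Feng, Shcherbina, and Tirozzi (2001). Our Fourier estimates follow Esseen (1966), and the role of the distance from a dilated coefficient vector to the integer lattice is familiar from Rudelson and Vershynin (2008).

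## 4. PRESENT WORK

### 4.1. Summary

Define
$$f(z)=z-4\sum_{l=1,3,5,\dots}\varphi(l/z),\qquad f^*=\max_{z>0}f(z)=0.33039\ldots,\qquad \kappa_c=\frac2\pi(f^*)^2=0.06949\ldots$$
Consider an integer combination $k$ with odd sum. Displace its direction by $z/\|k\|$, spread over many coordinates. The mean field then pulls back with force about $\sqrt{2/\pi}\,f(z)/\|k\|$. The noise is nearly a constant vector of length $\sqrt\alpha$. The two can balance as long as $\alpha\|k\|^2<\kappa_c$.

The converse needs more. Near other lattice points the mean field pushes outward, and such a force can balance a larger noise. We exclude stable states there by a counting argument, which uses the margin $\alpha$ in (1).

### 4.2. Results

Except in Theorem 3 and the Corollary, we make the following assumption.

**(A)** As $n\to\infty$, we have $s\to\infty$, $m=o(n)$ and $sm/n\to\kappa\in[0,\infty]$. The coefficients are nonrandom and uniformly bounded. Their empirical distribution tends to a law $\mathcal L$ with second moment $\sigma^2>0$.

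The *span* $\gamma$ is the largest positive number such that $\mathcal L$ is concentrated on $\gamma\mathbb Z$, or 0 if there is none.

A sequence of coefficient vectors $k$ satisfying (A) is *primitive* if the entries are integers with odd sum and $\gamma=1$. We then write $D=\|k\|$ and $\lambda=\lim\alpha D^2=\kappa\sigma^2$. Let $U(x)=\frac12\min_{j\in\mathbb Z}(x-2j)^2$.

**Main Lemma (Local Landscape).** *Let $k$ be primitive, $\lambda<\infty$, $a=k/D$ and $\nu=N(a)$. With probability $1-o(1)$, uniformly over $\delta\perp a$ with $\|\delta\|\le1$,*
$$D^2\big[G(a+\delta/D)-G(a)\big]=D(\nu,\delta)+\sqrt{2/\pi}\,\Big(\tfrac12\|\delta\|^2-E\,U((\delta,u))\Big)+o(1).$$

**Theorem 1 (Threshold Theorem).** *Assume (A).*

(a) *If $\gamma>0$ and $\kappa\le\kappa_c\gamma^2/\sigma^2$, then $\Delta(x^d)=o(n)$ with probability $1-o(1)$.*

(b) *If $\kappa>\kappa_c\gamma^2/\sigma^2$, there is a $c>0$, independent of $n$, such that $\Delta(x^d)\ge cn$ with probability $1-o(1)$.*

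Only the case $\gamma=\kappa=0$ is not covered. The threshold is $\kappa_c$ for coefficients $\pm1$. It is $2\kappa_c/5$ when half the coefficients are 1 and half are 2, and it is 0 when half are 1 and half are $\sqrt2$.

In case (b), every asynchronous run from $x^d$ ends at least $cn$ bits away. Below the threshold, primitive combinations are retained by the synchronous dynamics.

**Theorem 2 (Retention).** *Let $k$ be primitive with $0<\lambda<\kappa_c$. With probability $1-o(1)$, we have $\Delta(x^k)=O(n/\sqrt s)$, and the synchronous run started at $x^k$ stays forever within $O(n/\sqrt s)$ of $x^k$.*

The negative result extends to linear load.

**Theorem 3.** *There is an absolute $c_0>0$ such that, if $m\le c_0n$ and $sm\ge n/c_0$, a given combination of $s$ patterns with coefficients $\pm1$ has $\Delta\ge c_0n$ with probability $1-o(1)$.*

**Corollary.** *Let $m\to\infty$, $m\le c_0n$ and $m/\sqrt n\to\theta\in[0,\infty]$. With probability $1-o(1)$, a fraction $1-o(1)$ of the $2^m$ combinations $\operatorname{sign}(\sum\pm v^j)$ satisfy*

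- *$\Delta=o(n)$, if $\theta\le\sqrt{\kappa_c}=0.2636\ldots$;*
- *$\Delta\ge cn$ for some $c>0$ independent of $n$, if $\theta>\sqrt{\kappa_c}$.*

## 5. PROOFS

### 5.1. Probability Estimates

Constants in this subsection are absolute. For Facts 1 and 2, see van der Vaart and Wellner (1996, Chapter 2) and Vershynin (2018, Chapter 8). For Fact 3, see Vaaler (1985).

**Fact 1.** The sets obtained by Boolean operations from at most four affine half-spaces of $\mathbb R^m$ have VC dimension $O(m)$. Hence $\sup|P_n-P|\le C\sqrt\alpha+t$ over these sets, with probability at least $1-e^{-2nt^2}$. For any probability measure, their indicators have $L^2$ covering numbers at most $(C/\varepsilon)^{Cm}$, $0<\varepsilon\le1$.

**Fact 2.** If the functions $F$ of a class have variances at most $nt^2/8$, and $\epsilon_i$ are independent random signs, then
$$P\big(\sup|P_nF-EF|>t\big)\le4P\Big(\sup\Big|n^{-1}\sum\epsilon_iF(u^i)\Big|>t/4\Big).$$
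Given the $u^i$, suppose the class has $L^2(P_n)$ norms at most $r$ and covering numbers $\mathcal N(\varepsilon)$. Then, for $x>0$, the last supremum is at most $Cn^{-1/2}\big(\int_0^r\sqrt{\log2\mathcal N(\varepsilon)}\,d\varepsilon+xr\big)$ with probability at least $1-2e^{-x^2}$.

**Fact 3 (Selberg's minorant).** There is a continuous integrable $\psi\le1_{(-1,1)}$ with $\int\psi\ge1.98$ whose Fourier transform $\hat\psi$ has compact support.

The first lemma says that the noise varies little between nearby directions.

**Lemma 1.** *Let $m\le n$. With probability $1-O(e^{-m})$, we have $|P_n-P|\le C\sqrt\alpha$ on the sets of Fact 1, and for all $a,b\in\mathbb R^m$,*
$$\|N(a)-N(b)\|\le C\sqrt\alpha\,\big(q(a,b)+\sqrt\alpha\big)^{1/4}.$$
*In particular, $\|N(b)\|\le C\sqrt\alpha$ for all $b$.*

*Proof.* The first claim is Fact 1. Fix $\rho=2^j\sqrt\alpha\le2$, $j\ge0$. Consider the functions
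$$(\xi,u)\big(\operatorname{sgn}(a,u)-\operatorname{sgn}(b,u)\big),\qquad q(a,b)\le\rho,$$
where $\xi$ runs over a $\frac12$-net of the unit sphere with at most $5^m$ points. Their variances are at most $4\sqrt{3\rho}$.

Outside an event of probability $Ce^{-n\rho^2}$, the following hold for all these $a,b,\xi$:

- the two signs differ for at most $C\rho n$ of the $u^i$;
- $\sum_{i\in I}(\xi,u^i)^2\le Cn\rho^{2/3}$ for every set $I$ of at most that size;
- $\sum_{i\le n}(\xi,u^i)^2\le Cn$.

The first follows from Fact 1. The other two follow from $Ee^{(\xi,u)^2/4}\le\sqrt2$ and a union bound.

The class then has $L^2(P_n)$ norms at most $C\rho^{1/3}$. Its covering numbers are at most $(C/\varepsilon)^{Cm}$, by Fact 1 applied to the measures $(\xi,u)^2dP_n$. Fact 2, with $x=\sqrt m\,(2/\rho)^{1/12}$, bounds the deviation by $C\sqrt\alpha\rho^{1/4}$. The failure probabilities, summed over $j$, are $O(e^{-m})$. ∎

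Put $\Psi(w)=\sum_j\sin^2w_j$, and note that $\sqrt\Psi$ is 1-Lipschitz. For a unit vector $b$ let
$$\Phi_b(t)=\prod_j\cos tb_j,\qquad F_b(t)=E[u\sin t(b,u)],\qquad I(b,T)=\int_0^Te^{-\Psi(tb)/4}dt.$$
Fix a smooth even function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

**Lemma 2.** *Let $a,b,\xi$ be unit vectors, $w\in\mathbb R^m$, $T>0$ and $r\ge0$.*

(a) *For $0\le j\le4$, $\ |E(\xi,u)^je^{\mathrm i(w,u)}|\le Ce^{-\Psi(w)/4}$. In particular, $\|F_b(t)\|\le Ce^{-\Psi(tb)/4}$.*

(b) *For an interval $A$ of length at most $1/T$, $\ E[(1+(\xi,u)^4)1\{(b,u)\in A\}]\le CI(b,T)/T$.*

(c) *We have*
$$\mu(b)=\frac2\pi\int_0^T\chi(t/T)\frac{F_b(t)}t\,dt+O\Big(\frac{I(b,T)}T\Big),\qquad F_b(t)_j=tb_j\Phi_b(t)+O\big(|tb_j|^3e^{-\Psi(tb)/2}\big).$$

(d) *$P(|(a,u)|\le|(w,u)|+r)\le C(\|w\|+r+\|a\|_\infty)$, and $\mu(a)=g(a)a+O(\|a\|_\infty)$.*

*Proof.* (a) For complex $\zeta$ with $|\zeta|\le1$,
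$$|\cosh(\zeta\xi_j+\mathrm iw_j)|^2=1+\sinh^2(\xi_j\Re\zeta)-\sin^2(w_j+\xi_j\Im\zeta)\le\exp\big(3\xi_j^2-\tfrac12\sin^2w_j\big).$$
Multiply over $j$ and apply Cauchy's estimate for the derivatives at $\zeta=0$.

(b) If $x_0\in A$, then $1_A(x)\le CT^{-1}\int_{-T}^T(1-|t|/T)e^{\mathrm it(x-x_0)}dt$. Now use (a).

(c) The odd function $\frac2\pi\int_0^1\chi(t)t^{-1}\sin tx\,dt$ has a rapidly decreasing derivative of integral 2. It therefore differs from $\operatorname{sgn}x$ by at most $C/(1+x^2)$. Put $x=T(b,u)$ and sum (b) over intervals of length $1/T$. The second formula follows from
$$F_b(t)_j=\sin tb_j\prod_{j'\ne j}\cos tb_{j'}\qquad\text{and}\qquad\sin x=x\cos x+O(|x|^3).$$

(d) Take $T=1/\|a\|_\infty$, so that $\Psi(ta)\ge t^2/2$ on $[0,T]$. Let $w=\|w\|\xi$ and $r'=\|w\|+r+1/T$. The indicator of the event is at most $C(1+(\xi,u)^2)/(1+(a,u)^2/r'^2)$, and we sum (b) as before. Finally, (c) shows that $\mu(a)$ is within $O(1/T)$ of a multiple of $a$, and $(\mu(a),a)=g(a)$. ∎

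By (d), $q(a,a+w)\le C(\|w\|+\|a\|_\infty)$. Together with Lemma 1, this converts distances between directions into Hamming distances.

**Lemma 3.** *Let $m\le n$, let $a$ be a nonrandom unit vector, and put $\nu=N(a)$. With probability $1-O(m^{-1/2})$:*

(a) $\big|\|\nu\|^2/\alpha-1\big|\le C(m^{-1/4}+\|a\|_\infty)$;

(b) $|(\nu,a)|\le m^{-1/4}\sqrt\alpha$;

(c) $\|\nu_B\|\le C(|B|/m)^{1/4}\sqrt\alpha$ *for every index set $B$.*

*Moreover, if $\|a\|_\infty\to0$ and $J'$ is a nonrandom index set with $|J'|\to\infty$, then:*

(d) *the empirical distribution of $\sqrt n\,\nu_j$, $j\in J'$, tends in probability to the standard normal law.*

*Proof.* The vector $\nu$ is an average of $n$ independent centered vectors of norm at most $2\sqrt m$. Their covariance matrix is bounded by the identity and has trace $mP((a,u)\ne0)-\|\mu(a)\|^2$. Thus $\operatorname{Var}\|\nu\|^2\le18\alpha^2/m$, and (a), (b) follow from Chebyshev's inequality and Lemma 2(d).

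For unit $\xi$, the variable $\sqrt n(\nu,\xi)$ is subgaussian with an absolute constant. A union bound over the sets $B$, and over a net for each, gives (c).

By Lemma 2(d), any two coordinates of a summand have covariance matrix tending to the identity, uniformly in the pair. The bivariate central limit theorem and Chebyshev's inequality give (d). ∎

The constant $\kappa_c$ comes from the periodic Gaussian density
$$\vartheta_z(x)=\sum_{\ell\in\mathbb Z}e^{-\pi^2\ell^2z^2/2}\cos\pi\ell x=\frac2z\sum_{j\in\mathbb Z}\varphi\Big(\frac{x+2j}z\Big).$$

**Lemma 4.**

(a) *For all $x$, $\ z(1-\vartheta_z(x))\le z(1-\vartheta_z(1))=f(z)$.*

(b) *If $z\ge\frac12$, then $z|\vartheta_z(x)-1|<0.3$.*

(c) *The function $f$ is strictly concave on $[0,\frac12]$, with $f(0)=0$ and $f'(0)=1$. Its maximum $f^*>0.33$ is attained at a point $z^*<\frac12$.*

(d) *The function $V(z)=EU(zZ)$ has derivative $f$.*

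*Proof.* With $p=e^{-\pi^2z^2/2}$, Jacobi's product formula reads
$$\vartheta_z(x)=\prod_{j\ge1}(1-p^{2j})(1+2p^{2j-1}\cos\pi x+p^{4j-2}).$$
This is smallest at $x=1$, which gives (a).

The function $2z\sum_{\ell\ge1}e^{-\pi^2\ell^2z^2/2}$ decreases for $z\ge1/\pi$ and equals $0.298\ldots$ at $z=\frac12$. This gives (b).

For (c), note that $\varphi(l/z)$ is strictly convex in $z$ for $z<l/\sqrt3$, and that $f(0.39)=0.33039\ldots$. Then use (b).

Part (d) follows from the identity
$$\tfrac12x^2-U(x)=2\sum_{l=1,3,\dots}(|x|-l)_+.\qquad∎\tag{3}$$

The last lemma produces stable states from barriers for $G$.

**Lemma 5.** *Let $\Omega$ be an open subset of the unit sphere with nonempty boundary, and let $b_0\in\Omega$. If $G(b)^2<G(b_0)^2-m/n^2$ on the boundary of $\Omega$, then some stable state has its direction in $\Omega$.*

*Proof.* For every $y\in[-1,1]^n$ and every $b$ we have $G(b)\ge(M(y),b)$.

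Start an asynchronous run at $y_i=\operatorname{sign}(b_0,u^i)$, for which $(M(y),b_0)=G(b_0)$. Along the arc from $b_0$ to the direction of $y$, we have $G\ge G(b_0)$. So this direction lies in $\Omega$.

During the run $\|M\|\ge G(b_0)$, and each flip changes $M$ by $2\sqrt m/n$. On the segment between consecutive values of $M$, the squared norm is at least $G(b_0)^2-m/n^2$. The corresponding directions form a continuous path on which $G^2\ge G(b_0)^2-m/n^2$. This path cannot leave $\Omega$. ∎

### 5.2. Proofs of the Positive Results

From now on, constants may depend on $\mathcal L$, $\kappa$ and the bound on the coefficients.

If $k$ is primitive, the support of $\mathcal L$ is a finite set of integers with greatest common divisor 1. By Bézout's identity, $|\sin\theta|\le C\sum_j|\sin j\theta|$, the sum being over this support. Hence
$$\Psi(\theta k_J)\ge cs\theta^2\qquad(|\theta|\le\pi/2)\tag{4}$$
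whenever $J$ omits only $o(s)$ indices. Also $D^2\sim\sigma^2s$, and $g(k/D)\to\sqrt{2/\pi}$ by the central limit theorem.

**Proof of Main Lemma.** For $w=\delta/D$, Lemmas 1 and 2(d) give
$$(G-g)(a+w)-(G-g)(a)=\int_0^1(N(a+tw),w)\,dt=(\nu,w)+o(\sqrt\alpha/D).$$
It remains to expand $g$. Put $Y=(k,u)$, which is odd, and $X=(\delta,u)$. By symmetry,
$$D^2[g(a+w)-g(a)]=D(\mu(a),\delta)+4D\sum_{l=1,3,\dots}E\big[(-X-l)_+1\{Y=l\}\big].\tag{5}$$

For odd $l$ we have $\operatorname{sgn}l=\frac2\pi\int_0^{\pi/2}(\sin l\theta/\sin\theta)\,d\theta$. Therefore
$$\mu(a)=\frac2\pi\int_0^{\pi/2}\frac{F_a(D\theta)}{\sin\theta}\,d\theta.$$
By (4) and the expansion in Lemma 2(c),
$$\mu(a)\text{ is within }O(D^{-2})\text{ of a multiple of }a.\tag{6}$$
So the first term on the right of (5) tends to zero.

For the sum, take any sequence of vectors $\delta$, and pass to a subsequence along which the law of $X$ converges. For fixed real $\omega$ and odd $l$,
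$$D\,E[e^{\mathrm i\omega X}1\{Y=l\}]=\frac1\pi\int_{-\pi D/2}^{\pi D/2}e^{-\mathrm il\tau/D}\prod_j\cos(\tau a_j+\omega\delta_j)\,d\tau.$$
By (4), the product is bounded by $C_\omega e^{-c\tau^2}$.

The set $B=\{j:|\delta_j|>D^{-1/4}\}$ has $\|a_B\|\to0$, so deleting $\tau a_B$ changes the product by $o(1)$. Outside $B$, both vectors have vanishing entries and their scalar product tends to zero. Thus, for fixed $\tau$, the product is $e^{-\tau^2/2}Ee^{\mathrm i\omega X}+o(1)$.

Dominated convergence and Lévy's continuity theorem now show that the measure $D\,P(X\in\cdot\,,Y=l)$ tends to $\sqrt{2/\pi}$ times the limiting law of $X$.

By Lemma 2(b), $DE[X^41\{Y=l\}]\le C$ for all $l$. Since $(x-l)_+\le x^4/l^3$, we may pass to the limit term by term in (5). Identity (3) finishes the proof. ∎

**Proof of Theorem 2.** Let $z_1<z^*$ solve $f(z_1)=\sqrt{\pi\lambda/2}$, and fix $z_2\in(z_1,z^*)$. Let $\hat\nu$ be the unit vector along the component of $\nu$ orthogonal to $a$. By Lemma 3,
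$$\|\hat\nu\|_\infty\to0,\qquad D\nu=\sqrt{2/\pi}\,f(z_1)\hat\nu+o(1).$$
On the orthogonal complement of $a$ define
$$H(\delta)=f(z_1)(\hat\nu,\delta)-V(\|\delta\|),\qquad\Sigma=\{z\hat\nu:f(z_1)\le z\le z_1\}.$$
The Hessian of $H$ has eigenvalues $-f'(z)$ and $-f(z)/z$, where $z=\|\delta\|$. For $z\le z_2$ they lie in $[-1,-f'(z_2)]$, and $f'(z_2)>0$. The gradient vanishes at $z_1\hat\nu$.

Let $\eta>0$ be a small constant. We claim that, within distance $2\eta$ of $\Sigma$,
$$EU((\delta,u))=V(\|\delta\|)+O(\eta^3)+o(1).\tag{7}$$
Indeed, the set $B=\{j:|\delta_j|>2\|\hat\nu\|_\infty\}$ has $\|\delta_B\|\le4\eta$. By the central limit theorem, the other coordinates can be replaced by a normal variable of standard deviation at least $f(z_1)/2$, at a cost $o(1)$. Convolving the bounded function $U$ with that normal law gives a function with bounded third derivative. Replacing $(\delta_B,u)$ by a normal variable of the same variance then costs $O(\eta^3)$.

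*A stable state.* Let $b(\delta)$ be the unit vector along $a+\delta/D$. Since $G(a)\to\sqrt{2/\pi}$, the Main Lemma gives
$$D^2[G(b(\delta))-G(a)]=D(\nu,\delta)-\sqrt{2/\pi}\,EU((\delta,u))+o(1).\tag{8}$$
Near $\Sigma$, the right side is $\sqrt{2/\pi}\,H(\delta)+O(\eta^3)+o(1)$. On the sphere $\|\delta-z_1\hat\nu\|=\eta$, the value of $H$ is at least $f'(z_2)\eta^2/2$ below its value at the center.

For small $\eta$ we obtain a barrier of height $c/D^2$, which is much larger than $m/n^2$. Lemma 5 gives a stable state with direction within $O(1/D)$ of $a$. By Lemmas 1 and 2(d), it is within $O(n/D)$ of $x^k$.

*The synchronous run.* Suppose $M(y)=Rb$, where $R\ge\frac12$, $b=a+\delta/D$, and $\delta\perp a$ is within $\eta$ of $\Sigma$. By (6), this holds for $y=x^k$, with $\delta=f(z_1)\hat\nu+o(1)$.

The next state $y'$ has $y'_i=\operatorname{sgn}(b,u^i)$ unless $|(b,u^i)|\le2\alpha$. By Lemmas 1 and 2(d), there are $O(n/D)$ exceptions. So $y'$ is within $O(n/D)$ of $x^k$, and
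$$(M(y'),b)\ge G(b)-o(D^{-2}).$$
On the other hand, $(M(y'),b')\le G(b')$ for every $b'$. Take $b'=b+w/D$ with $w\perp a$ and $\|w\|\le\eta$, and put $\Lambda(\delta)=\frac12\|\delta\|^2+H(\delta)$. The Main Lemma and (7) yield
$$D(M(y'),w)\le\sqrt{2/\pi}\,[\Lambda(\delta+w)-\Lambda(\delta)]+O(\eta^3)+o(1).$$
Using all $w$ of length $\eta^{3/2}$, we find $M(y')=R'(a+\delta'/D)$ with $\delta'\perp a$ and
$$R'=\sqrt{2/\pi}+o(1),\qquad\delta'=\nabla\Lambda(\delta)+O(\eta^{3/2})+o(1).$$
The map $\nabla\Lambda$ is $(1-f'(z_2))$-Lipschitz on the ball of radius $z_2$. It maps $\Sigma$ into itself, acting by $z\mapsto z-f(z)+f(z_1)$. For small $\eta$ and large $n$, the vector $\delta'$ is therefore again within $\eta$ of $\Sigma$. Induction completes the proof. ∎

**Proof of Theorem 1(a).** Round the entries of $d/\gamma$ to the nearest integers, and change one entry by 1 if necessary to make the sum odd. This gives a primitive $k$ with $\|k-d/\gamma\|=o(\sqrt s)$ and $\lambda=\kappa\sigma^2/\gamma^2$. By Lemmas 1 and 2(d), $x^k$ is within $o(n)$ of $x^d$ with probability $1-o(1)$.

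If $0<\lambda<\kappa_c$, apply Theorem 2.

If $\lambda=0$, then $D\nu\to0$. Since $U(x)\ge(x^2-x^4)/2$, we have $EU((\delta,u))\ge1/32$ when $\|\delta\|=\frac12$. So (8) gives a barrier around $a$, and Lemma 5 applies.

If $\lambda=\kappa_c$, set to zero a fraction $\varepsilon$ of the entries of each value, and restore the parity. The result is primitive, with $\lambda=(1-\varepsilon)\kappa_c$. Its combination is within $O(\sqrt\varepsilon)n$ of $x^k$. Let $\varepsilon\to0$. ∎

## 6. FORGOTTEN COMBINATIONS

### 6.1. Counting Stable States

Throughout this subsection, $\log n=o(m)$ and $m=o(n)$.

**Lemma 6.** *Let $\zeta^1,\dots,\zeta^n$ be independent and uniform on a subset of $\{\pm1\}^m$ of density at least $\frac13$. Uniformly in the subset and in $S$,*
$$P\Big(\sum_i\zeta^i=S\Big)\le e^{o(m)}\Big(\frac2{\pi n}\Big)^{m/2}.$$

*Proof.* Fix a small $\varepsilon>0$, and let $\beta_{ij}=E[\zeta^i_j\mid\zeta^i_1,\dots,\zeta^i_{j-1}]$. The chain rule for relative entropy and Pinsker's inequality give $\sum_jE\beta_{ij}^2\le2\log3$. So all but $3/\varepsilon$ coordinates $j$ are *good*, meaning that $E\beta_{ij}^2\le\varepsilon$.

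Let $n'=n-\lceil\varepsilon^3n\rceil$. Let $A$ be the event that $\sum_{i\le n'}\beta_{ij}^2>2\varepsilon n$ for some good $j$. Hoeffding's inequality gives $P(A)\le me^{-2\varepsilon^2n}$.

Given the first $n'$ vectors, the others have a prescribed sum with probability at most $3^{n-n'}(n-n')^{-m/2}$, by comparison with uniform vectors. Hence, for large $n$,
$$P\Big(A,\ \sum\zeta^i=S\Big)\le e^{-\varepsilon^2n}n^{-m/2},$$
which is negligible.

Outside $A$, every good $j$ has $Q_j=\sum_i(1-\beta_{ij}^2)\ge(1-3\varepsilon)n$. Reveal the coordinates one at a time. Then $Q_j$ is known before coordinate $j$ is revealed. By Fourier inversion, the conditional probability that $\sum_i\zeta_j^i=S_j$ is at most
$$\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-Q_j\sin^2\theta/2}\,d\theta=(1+o(1))\sqrt{\frac2{\pi Q_j}}.$$
Multiply over the good $j$, note that $n^{3/\varepsilon}=e^{o(m)}$, and let $\varepsilon\to0$. ∎

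Fix $k\in\mathbb Z^m$ and a small absolute constant $\varepsilon_0$. A *center* is a vector
$$j\,(k+k'/\ell+k''/\sqrt m),$$
where $j,\ell\in\{1,\dots,n\}$, and $k',k''\in\mathbb Z^m$ have $\ell_1$ norms at most $\varepsilon_0m$. Put $p_S=P(|(S,u)|<m)$.

**Lemma 7.** *With probability $1-o(1)$, there is no stable state $y$ for which $S=nM(y)$ satisfies $p_S\le\frac13$ and one of the following:*

(i) *$S$ is within $0.5\sqrt{nm}$ of a center;*

(ii) *$S$ is within $1.55\sqrt{nm}$ of a center, and $p_S\ge0.97\alpha$.*

*Proof.* Fix $S$. By (1), a stable state with $nM(y)=S$ requires $|(S,u^i)|\ge m$ for all $i$, and $\sum_iu^i\operatorname{sgn}(S,u^i)=S$. Given the first condition, the summands are independent and uniform on a set of density $(1-p_S)/2$. By Lemma 6, the probability is at most
$$e^{-np_S+o(m)}\Big(\frac2{\pi n}\Big)^{m/2}.$$

The possible $S$ lie in a translate of $2\mathbb Z^m$. By comparing volumes, a ball of radius $r\sqrt{nm}$ contains at most $2^{-m}(2\pi e)^{m/2}(r\sqrt n+1)^m$ of them. The number of centers is at most $e^{0.01m}$ for large $n$, if $\varepsilon_0$ is small.

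The expected number of states in question is thus at most
$$e^{0.01m+o(m)}\Big[(0.5\sqrt e)^m+(1.55\,e^{1/2-0.97})^m\Big].$$
Both bases are less than $0.97$, so this tends to zero. ∎

### 6.2. Absence of Stable States

**Proof of Theorem 1(b).** If $\gamma>0$, replace $d$ by the primitive vector $k$ constructed in the proof of part (a). Then $\lambda>\kappa_c$. In all cases put $a=d/\|d\|$ and $\nu=N(a)$, and note that $\|a\|_\infty=O(s^{-1/2})$.

Consider the event that the conclusions of Lemmas 1 and 3(a)–(c) hold. If $\gamma>0$ and $\kappa<\infty$, we add two requirements:

- the conclusion of Lemma 7, which applies because $m\ge\sqrt{sm}\ge c\sqrt n$;
- the convergence in Lemma 3(d), with a tolerance tending slowly to zero, for a largest set $J'$ of indices on which $k$ is constant. Note that $|J'|\ge cm$.

This event has probability $1-o(1)$.

Suppose that, for infinitely many $n$, there are patterns in this event and a stable state $y$ at distance $o(n)$ from $x^d$. It suffices to derive a contradiction. From now on the patterns are fixed, and we pass to subsequences freely.

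*Step 1: the balance of forces.* Write $M(y)=Rb$ with $\|b\|=1$. By Lemmas 1 and 2(d), $q(a,b)\to0$. Hence $N(b)=\nu+o(\sqrt\alpha)$, and Bessel's inequality gives $\|\mu(b)-\mu(a)\|\le2\sqrt{q(a,b)}\to0$. Equation (2) now shows that $R\to\sqrt{2/\pi}$ and $\|b-a\|\to0$.

Choose positive $r\to0$ with $\|b-a\|\le r$. Let $B=\{j:|b_j-a_j|>\sqrt{r/s}\}$, and let $J$ be its complement. Then
$$|B|=o(s),\qquad\|b_B\|\to0,\qquad\|b_J\|_\infty\le C_1/\sqrt s.$$
Let $\Pi$ be the orthogonal projection onto the vectors supported on $J$ and orthogonal to $b_J$. Since $\Pi b=0$, equation (2) and Lemma 3 give
$$\Pi\mu(b)=-\nu+o(\sqrt\alpha),\qquad\|\nu\|\sim\sqrt\alpha.\tag{9}$$

*Step 2: the cases $\kappa=\infty$ and $\gamma=0$.* For $t\le T_0=\sqrt s/C_1$ we have $\Psi(tb)\ge t^2/3$. In Lemma 2(c), this range of $t$ contributes $O(1/s)$ to $\Pi\mu(b)$. So, for $T\ge T_0$, (9) and Lemma 2(a) imply
$$\sqrt\alpha\le C\Big(\frac1s+\frac1T+\frac1{\sqrt s}\int_{T_0}^Te^{-\Psi(tb)/4}dt\Big).\tag{10}$$
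If $\kappa=\infty$, the choice $T=T_0$ is a contradiction.

If $\gamma=0$, then $\int\sin^2(\omega x)\,d\mathcal L(x)>0$ for every $\omega>0$. Since $\sqrt{\Psi(tb)}\ge\sqrt{\Psi(ta)}-tr$, for each fixed $L$ we have $\Psi(tb)\ge c_Ls$ on $[T_0,L\sqrt s]$. Then (10) gives $\sqrt\kappa\le C/L$, which is false for large $L$.

We are left with $d=k$ primitive and $\kappa_c<\lambda<\infty$.

*Step 3: $S=nM(y)$ is close to a center.* Write
$$b_J=h(k_J+\delta),\qquad\delta\perp k_J,\qquad z=\|\delta\|.$$
Then $hD\to1$, $\|\delta\|_\infty\to0$ and $hz\to0$.

Divide the frequencies into windows $t=\pi\ell/h+\tau$, with $\ell\in\mathbb Z$ and $|\tau h|\le\pi/2$. In the $\ell$th window,
$$tb_J=\pi\ell k_J+\rho,\qquad\rho=\tau hk_J+th\delta=\tau b_J+\pi\ell\delta.$$
By (4), in every window,
$$\sqrt{\Psi(tb)}\ge c|\tau|-|t|hz.\tag{11}$$
For fixed $L$, $|\ell|\le L$ and large $n$, we also have
$$\Psi(tb)\ge c(\tau^2+\ell^2z^2),\tag{12}$$
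with $c$ independent of $L$. Indeed, if $|\tau h|\le1/(2\|k\|_\infty)$, then $\|\rho\|_\infty\le1$ and $\Psi(tb)\ge\|\rho\|^2/2$; now use $\delta\perp k_J$. Otherwise $Lz=o(|\tau|)$, and (11) suffices.

Suppose that $\Psi(\pi\ell b/h)\to\infty$ for every fixed $\ell\ge1$. By (12) and dominated convergence, the integral in (10) tends to zero for $T=\pi(L+\frac12)/h$. This gives $\sqrt\lambda\le C/L$, again a contradiction for large $L$.

Hence, along a subsequence, $\Psi(\pi\ell_0b/h)$ is bounded for some fixed $\ell_0\ge1$. By (12), $z$ is bounded, and we may assume that it converges. Furthermore,
$$b_B/h=k^*/\ell_0+w,$$
where $k^*$ is an integer vector, both $k^*$ and $w$ are supported on $B$, and $\|w\|=O(1)$.

Put $k'=k^*-\ell_0k_B$, and let $k''$ be an integer vector nearest to $\sqrt m\,w$. Since $|B|=o(s)$, the Cauchy–Schwarz inequality shows that both have $\ell_1$ norm $o(m)$. Also
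$$b/h=k+k'/\ell_0+k''/\sqrt m+\delta+o(1).$$
Now $S=nRh\,(b/h)$, and
$$nRh\sim\sqrt{\frac2{\pi\lambda}}\,\sqrt{nm}<\frac{\sqrt{nm}}{0.33}.$$
Rounding $nRh$ to an integer, we conclude that
$$S\text{ is within }(z/0.33+o(1))\sqrt{nm}\text{ of a center.}\tag{13}$$
Lemma 2(d) gives $p_S\to0$. So Lemma 7(i) forces $z\ge0.16$ for large $n$.

*Step 4: the mean field points outward.* Put
$$X=\sum_{j\in J}k_j+\frac{(b_B,u)}h,\qquad\beta_\ell=E\cos\pi\ell X,\qquad\Theta=E\,\vartheta_z(X).$$
For fixed $\ell$ and $\tau$, we have $\|\rho\|_\infty\to0$ and $\|\rho\|^2=\tau^2+\pi^2\ell^2z^2+o(1)$. Changing $t$ by $\tau$ changes $\prod_{j\in B}\cos tb_j$ by at most $|\tau|\,\|b_B\|\to0$. Therefore
$$\Phi_b(t)=\beta_\ell\,e^{-(\tau^2+\pi^2\ell^2z^2)/2}+o(1).\tag{14}$$

For $j\in J$ we have $F_b(t)_j=\Phi_b(t)\tan\rho_j$. Also $\Pi\rho=\pi\ell\delta+o(1)$. So for fixed $\ell\ge1$ and $\tau$,
$$\Pi F_b(t)/(th)=\Phi_b(t)\,\delta+o(1).$$
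Apply Lemma 2(c) with $T=\pi(L+\frac12)/h$. By (12) and $z\ge0.16$, the quantity $I(b,T)$ is eventually bounded by a constant independent of $L$. The window $\ell=0$ contributes $o(h)$. Dominated convergence in the other windows gives
$$\frac{\Pi\mu(b)}h=2\sqrt{2/\pi}\;\delta\sum_{\ell=1}^L\chi\Big(\frac\ell{L+1/2}\Big)\beta_\ell e^{-\pi^2\ell^2z^2/2}+O(1/L)+o(1).$$
Letting $L\to\infty$ and using (9), we obtain
$$\sqrt{2/\pi}\,(\Theta-1)\,\delta=-\nu/h+o(1).\tag{15}$$
Thus $z|\Theta-1|\to\sqrt{\pi\lambda/2}>f^*$. By Lemma 4(a) and (b), for large $n$,
$$\Theta>1\qquad\text{and}\qquad z<\tfrac12.\tag{16}$$

*Step 5: the margin is too unlikely.* We show that $p_S\ge0.97\alpha$. Put $\varepsilon=\alpha/R$. By Fact 3,
$$p_S=P(|(b,u)|<\varepsilon)\ge\frac\varepsilon{2\pi}\int\hat\psi(\varepsilon t)\Phi_b(t)\,dt.\tag{17}$$
Since $h/\varepsilon=O(\sqrt s)$, the integrand vanishes unless $|t|h\le A\sqrt m$, for a constant $A$.

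By (15) and (16), $\delta=-z\nu/\sqrt\alpha+o(1)$. So the empirical distribution of $\sqrt m\,\delta_j$, $j\in J'\cap J$, tends to a nondegenerate normal law. We can therefore find $cm$ disjoint pairs $j,j'$ in $J'\cap J$ with
$$\frac1{2A}\le\sqrt m\,|\delta_j-\delta_{j'}|\le\frac1A.$$
For such a pair $k_j=k_{j'}$, so for $|t|h\le A\sqrt m$,
$$\sin^2tb_j+\sin^2tb_{j'}\ge\tfrac12\sin^2\big(th(\delta_j-\delta_{j'})\big)\ge c\,t^2h^2/m.$$
Summing over the pairs gives $\Psi(tb)\ge c\,t^2h^2$. Combined with (11), this yields $\Psi(tb)\ge c(\tau^2+\ell^2)$ throughout the range of integration in (17).

We may now insert (14) into (17), by dominated convergence over $\ell$ and $\tau$. Since $\varepsilon t\to0$ for fixed $\ell$ and $\tau$,
$$p_S\ge\frac\varepsilon{2\pi}\hat\psi(0)\sqrt{2\pi}\,(\Theta-o(1))=\frac\alpha2\hat\psi(0)(\Theta-o(1))\ge0.97\alpha.$$
By (13) and (16), $S$ is within $1.55\sqrt{nm}$ of a center. This contradicts Lemma 7(ii). ∎

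**Proof of Theorem 3.** By symmetry, take all coefficients equal to 1. Step 1 and the first case of Step 2 are deterministic. They show that no sequence of pattern sets satisfying the conclusions of Lemmas 1 and 3(a)–(c) can have
$$\alpha\to0,\qquad s\alpha\to\infty,\qquad\Delta/n\to0.$$
Hence there is a $c_0>0$ such that those conclusions, together with $\alpha\le c_0$ and $s\alpha\ge1/c_0$, force $\Delta\ge c_0n$. They hold with probability $1-O(m^{-1/2})$, and $m^2\ge sm\ge n$. ∎

**Proof of the Corollary.** Take $s=m$. Apply Theorem 1 with $\kappa=\theta^2$ if $\theta<\infty$, and Theorem 3 if $\theta=\infty$. The probability of failure is the same for all $2^m$ choices of signs, so the expected fraction of failures tends to zero. Markov's inequality completes the proof. ∎

**Remark.** Theorem 10 of Komlós and Paturi claims a margin $x_i(Wx)_i\ge n/2$ at all but $\varepsilon n$ neurons, for most combinations $x$ of all the patterns. When $m\to\infty$ and $m=o(n)$, Lemmas 1 and 2(d) give $M(x)=\sqrt{2/\pi}\,a+o(1)$. The margins, divided by $n$, are then distributed in the limit as $\sqrt{2/\pi}\,|Z|$, and about 47 percent of them are below $\frac12$. For odd $m$, the margin actually supplied by the integer gap is only of order $n/\sqrt m$. The noise has size $\sqrt{mn}$, and the two meet when $m$ is of order $\sqrt n$.
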